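# A Limit Law for the Importance Weights of the Blitzstein–Diaconis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Blitzstein and Diaconis ran their sequential algorithm on cubic graphs with 6 to 24 vertices, the coefficient of variation of the importance weights stayed near 0.4. We ask what its limit is. For degree sequences with sum $M$ and maximum $o(M^{1/4})$, and for $k$-regular sequences of length $n$ with $k=o(\sqrt n)$, we find the limiting distribution of the normalized weights and show that all positive moments converge. The limit depends only on the limiting branching factor $\sum d_i(d_i-1)/M$, and it stops changing once that factor reaches the Molloy–Reed threshold 1. In particular, the limiting coefficient of variation is one constant, about 0.11, for all $2\le k=o(\sqrt n)$. The square root is the true barrier: for $\sqrt n\ll k\ll n/\log n$, the number of runs needed to estimate the number of $k$-regular graphs is $\exp(\Theta(k^2/n))$.

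## 1. Introduction

The algorithm of [Blitzstein and Diaconis 11] produces a graph with prescribed degrees, together with a weight that corrects for its nonuniformity. Its usefulness depends on how much that weight varies. Section 9 of their paper contains a curious observation: for cubic graphs on $n=6,8,\ldots,24$ vertices, the coefficient of variation always lay between 0.39 and 0.43, while the number of graphs grew from 70 to about $6\times10^{31}$. Is there a constant behind these numbers? If so, how does it depend on the degrees?

There is a constant, but it is about 0.11, and it is the same for every degree $k$ with $2\le k=o(\sqrt n)$. The reason is the rule that a vertex of *minimum* residual degree is always served next. This rule was introduced to keep the algorithm from getting stuck, but it also steers the residual sequence. For sparse inputs, it drives a branching factor above 1 down to 1 and leaves a branching factor below 1 essentially unchanged. Near the end only degrees 1 and 2 remain, and asymptotically all of the randomness in the weight arises there.

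At $k\approx\sqrt n$ a second source of randomness appears, namely the order in which a vertex receives its neighbors. We determine its cost up to a constant in the exponent, for $k=o(n/\log n)$.

Section 2 sets up the weights, and Section 3 discusses earlier work. The limit law is stated in Section 4 and established for degrees 1 and 2 in Section 5. Sections 6 and 7 control the rest of the run, and Section 8 completes the proof. Section 9 treats sample sizes for regular graphs.

## 2. Importance Weights

For a nonzero sequence $r$ of nonnegative integers, put

$$m=\sum_v r_v,\qquad D=\max_v r_v,\qquad \mu=\frac1m\sum_v r_v^2,\qquad V=\frac1m\sum_v r_v(r_v-\mu)^2 .$$

Thus $\mu$ and $V$ are the mean and variance of a size-biased degree. The input is a graphical sequence $d=(d_1,\ldots,d_n)$ with sum $M$, maximum $\Delta$, and set of realizations $\mathcal G_d$. Define

$$\nu=\mu(d)-1,\qquad \kappa=\frac{\Delta^2(\Delta+V(d))}{M}.$$

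Then $\nu$ is the branching factor. We always have $\kappa\le2\Delta^4/M$, and $\kappa=k^2/n$ for the $k$-regular sequence.

The algorithm works in *rounds*. At the start of a round the *state* is the residual degree sequence $r$. The *pivot* is the first vertex of minimum positive residual degree, say $a$, and it is given $a$ neighbors one at a time. A vertex is a *candidate* if it is not the pivot, is not yet joined to the pivot, and can be joined to it leaving a graphical residual sequence. Each neighbor is drawn from the candidates with probability proportional to residual degree. After a round, the rest of the run is a fresh run on the new state.

Let $Y$ be the resulting list of edges, $\sigma(Y)$ its probability, and $c(Y)=\prod_{\rm rounds}a!$. Blitzstein and Diaconis prove that the algorithm never gets stuck, that every realization occurs, and that the lists giving the same graph as $Y$ are its $c(Y)$ reorderings within rounds. So the *normalized weight*

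$$L=\frac1{|\mathcal G_d|\,c(Y)\sigma(Y)}$$

has mean 1, and its standard deviation is the coefficient of variation of the weights. Under the measure $\pi=L\sigma$, the graph is uniform and the orders within rounds are independent and uniform. Unmarked probabilities and expectations refer to $\sigma$.

In a round, let $S_j$ be the total residual degree of the candidates at the $j$th draw. Put

$$w=\prod_{j=1}^a\frac{S_j}{m-2j+1}\le1,\qquad W=\prod_{\rm rounds}w,\qquad p(d)=\frac{|\mathcal G_d|\prod_i d_i!}{(M-1)!!}.$$

Here $p(d)$ is the probability that the pairing model gives a simple graph. The residual degrees of the drawn vertices multiply to $\prod_i d_i!/c(Y)$, and hence

$$L=W/p(d).\tag{2.1}$$

We approximate $p(r)$ by $h(r)=e^{-\varphi(\mu,m)}$, where for $\mu^2\le m$,

$$\varphi(\mu,m)=-\frac14+\sum_{i\ge1}\frac{\mu^{2i}m^{1-i}}{2i(i+1)}=\frac{\mu^2-1}4+\frac{\mu^4}{12m}+\cdots .$$

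The function $\varphi$ is convex in $\mu$, and $\varphi\le\mu^2/2$.

**Lemma 2.1.** *If $\kappa\to0$, then $p(d)/h(d)\to1$. If $d$ is $k$-regular with $1\le k=o(n)$, then $\log(p(d)/h(d))=O(1+\kappa)$.*

**Proof.** Let $M_j=\sum_i d_i(d_i-1)\cdots(d_i-j+1)$. For $\Delta^3=o(M)$, [McKay and Wormald 91] gives

$$\log p(d)=-\frac{M_2}{2M}-\frac{M_2^2}{4M^2}-\frac{M_2^2M_3}{2M^4}+\frac{M_2^4}{4M^5}+\frac{M_3^2}{6M^3}+O\Big(\frac{\Delta^3}M\Big).$$

Substituting $M_2=M\nu$ and $M_3=M(V+\nu^2-\nu)$ gives $-\varphi+O(\kappa)$.

For $1\le k\le n-2$ and $\rho=k/(n-1)$, [Liebenau and Wormald 24] gives

$$|\mathcal G_d|\sim\sqrt2\,e^{1/4}\big(\rho^\rho(1-\rho)^{1-\rho}\big)^{\binom n2}\binom{n-1}k^n .$$

Let $\psi(x)=x+(1-x)\log(1-x)$. By the trapezoidal rule,

$$\sum_{j=0}^{k-1}\log\Big(1-\frac j{n-1}\Big)=-(n-1)\psi(\rho)-\tfrac12\log(1-\rho)+O(k/n^2).$$

With Stirling's formula for $(M-1)!!$, this yields $\log p(d)=-\frac12n^2\psi(k/n)+O(1+k^2/n)$. Finally, $\frac12n^2\psi(k/n)=\varphi(k,nk)+\frac14$. □

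## 3. Previous Work

Blitzstein and Diaconis left variance bounds open, and the survey [Greenhill 21] lists their algorithm among those lacking a fully rigorous analysis. They report exact calculations from [Blitzstein 06] in which a single large hub makes the variance enormous. Similar examples for zero–one tables appear in [Bezáková et al. 12]. For a related graph algorithm, [Del Genio et al. 10] observes approximately lognormal weights in simulations.

The closest positive result is [Blanchet 09]. It bounds the relative variance of a sampler for zero–one tables when one margin is bounded and the other has maximum $o(M^{1/2})$ and sum of squares $O(M)$. We borrow its strategy of building a Lyapunov function from an asymptotic counting formula.

A different sequential algorithm, which draws both ends of each edge at random and may fail, is analyzed in [Bayati et al. 10]. Its output is asymptotically uniform for $\Delta=O(M^{1/4-\epsilon})$, and for regular degrees $O(n^{1/2-\epsilon})$. The first range was recently extended to $\Delta=O(M^{1/4}/\log M)$ in [Kryven et al. 26]. Our hypothesis $\kappa\to0$ covers all of these ranges and loses no logarithm.

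Exact linear-time samplers based on switchings exist for $\Delta^4=O(M)$ [Arman et al. 21] and for regular degrees $O(\sqrt n)$ [Riordan and Wormald 26]. We do not propose a faster sampler. Our subject is the Blitzstein–Diaconis algorithm as published, for which we know of no earlier limit law or sample-size threshold.

## 4. The Limit Law

**Definition 4.1.** Let $U_0=1$, $U_1=2/3$ and $U_2=8/15$. For $j\ge3$, let $U_j$ have the law of $U_{j-1}$ with probability $2j/(2j+1)$, and otherwise the law of $\alpha_jU_{j-3}$, where

$$\alpha_j=\frac{(2j-2)(2j-4)}{(2j-1)(2j-3)}.$$

Let $U_\infty$ be the limit in distribution of $U_j$, which exists by Lemma 5.1. For $0\le\theta<1$, let $J$ be independent of these variables, with

$$P(J=j)=(1-\theta)^{3/2}\binom{j+1/2}{j}\theta^j\qquad(j\ge0).$$

For $\theta=1$, let $J=\infty$. Define $L_\theta=e^{\theta/2+\theta^2/4}\,U_J$.

**Theorem 4.2.** *Consider graphical sequences with $\kappa\to0$ and $\min(\nu,1)\to\theta$. Then $L$ converges in distribution to $L_\theta$, and $EL^q\to EL_\theta^q$ for every $q>0$. The total variation distance between the output graph and a uniform element of $\mathcal G_d$ tends to $\frac12E|L_\theta-1|$, which is zero only for $\theta=0$.*

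**Corollary 4.3.** *For $k$-regular sequences with $2\le k=o(\sqrt n)$, the coefficient of variation tends to $(e^{3/2}\lim_j z_j-1)^{1/2}$, where $z_0=1$, $z_1=4/9$, $z_2=64/225$, and*

$$(2j+1)z_j=2j\,z_{j-1}+\alpha_j^2z_{j-3}\qquad(j\ge3).$$

This is the case $\theta=1$, with $z_j=EU_j^2$. Numerical evaluation of the recursion gives Table 1.

| $\theta$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| standard deviation of $L_\theta$ | 0 | 0.19 | 0.26 | 0.29 | 0.26 | 0.11 |

**Table 1.** Limiting coefficients of variation.

For comparison, on cubic graphs with six vertices, $L$ takes the values $5/7$, $5/6$, $5/3$ with probabilities $2/5$, $12/35$, $9/35$. Its standard deviation is $\sqrt{23/147}\approx0.396$, in agreement with the published simulations. The limit $L_1$ never exceeds $\frac8{15}e^{3/4}<1.13$. The plateau at 0.4 is therefore a feature of small graphs.

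## 5. Degrees One and Two

**Lemma 5.1.** *The variables $U_j$ converge in distribution to a nonconstant limit.*

**Proof.** View $U_j$ as a product collected by a walk that moves from $l\ge3$ either to $l-1$, or to $l-3$ with the factor $\alpha_l$. Let $j>i\ge3$. The walk from $j$ misses $i$ with probability at most $1/(2i+3)+1/(2i+5)\le1/i$. Since $1-\alpha_l\le2/l$, the product of the factors collected above $i$ has mean at least $1-\sum_{l>i}l^{-2}\ge1-1/i$. So there is a coupling with $E|U_j-U_i|\le2/i$, which proves convergence. Taking $i=4$ and conditioning on the walk above 4 also gives $\operatorname{Var}U_j\ge\frac14\operatorname{Var}U_4>0$. □

**Proposition 5.2.** *If $\Delta\le2$, $M\to\infty$ and $\nu\to\theta$, then $L$ converges in distribution to $L_\theta$.*

**Proof.** A sequence of ones and twos with even sum is graphical unless it is $(2)$ or $(2,2)$. Write $2^j$ for $j$ twos.

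From $(2^j)$ with $j\ge3$, a round has $w=\alpha_j$ and leads to $(1,1,2^{j-3})$. From $(1,1,2^j)$ with $j\ge3$, a round has $w=1$. It leads to $(2^j)$ with probability $1/(2j+1)$ and otherwise to $(1,1,2^{j-1})$. For $j=2$ and $j=1$ the two ones may not be joined, and $w$ is $4/5$ and $2/3$ respectively. So the input $(1,1,2^j)$ gives $W$ the law of $U_j$.

Now let the input have $2b$ ones and $n_2$ twos, so that $\nu=n_2/(b+n_2)$. The cases $b\le1$ follow from Lemma 5.1. While at least four ones remain, every other vertex of positive degree is a candidate and $w=1$. Hence $W$ has the law of $U_{J'}$, where $J'$ is the number of twos when the number of ones first equals 2.

To find $J'$, we use continuous time, as in [Janson and Luczak 07]. Let each two disappear at rate 2. Independently, let the number of ones drop from $2i$ to $2i-2$ at rate $2i-1$. The jump chain is our process. If $T$ is the time at which two ones remain, then $e^{-2T}$ is a product of independent $\mathrm{Beta}(i-\frac12,1)$ variables for $2\le i\le b$, and so is $\mathrm{Beta}(\frac32,b-1)$. Given $T$, the variable $J'$ is $\mathrm{Binomial}(n_2,e^{-2T})$.

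If $\theta<1$, then $b\to\infty$ and $n_2/b\to\theta/(1-\theta)$. So $J'$ converges to a Poisson variable whose mean is $\theta/(1-\theta)$ times a $\mathrm{Gamma}(\frac32)$ variable. This is the law of $J$. If $\theta=1$, then $n_2/b\to\infty$ and $J'\to\infty$ in probability. Finally, $p(d)\to e^{-\theta/2-\theta^2/4}$ by Lemma 2.1, and (2.1) applies. □

## 6. A Single Round

Fix $q\ge1$. The letter $C$ denotes constants depending at most on $q$, and $\varepsilon>0$ is sufficiently small in terms of $q$. In this section, $C$ does not depend on $\varepsilon$.

**Definition 6.1.** A nonzero state is *light* if $D^2\le\varepsilon m$.

A sequence with even sum $m\ge2D^2$ is graphical. Indeed, the $j$th Erdős–Gallai inequality is trivial for $j>D$, and for $j\le D$ its right side is at least $(j/D)(m-jD)\ge jD$. So in a round from a light state, the graphicality test excludes no vertex of positive degree.

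Throughout this section the state $r$ is light, and primes refer to the next state. Thus $1\le a\le\mu\le D$ and $m'=m-2a\ge m/2$. Let $v_1,\ldots,v_a$ be the vertices drawn, and put

$$y_j=r_{v_j}-\mu,\qquad T_j=\sum_{l\le j}y_l,\qquad Q=\sum_{j\le a}y_j^2,\qquad \eta=\frac{aD}m\le\varepsilon .$$

Then $S_j=s_j-T_{j-1}$, where $s_j=m-a-(j-1)\mu$. Both $S_j$ and $s_j$ lie in $[(1-\varepsilon)m,m]$. In particular, the conditional mean of $y_j^2$ given the earlier draws is at most $2V$. Direct calculation gives

$$\mu'=\mu-\frac{a(a-1)+2T_a}{m'}.\tag{6.1}$$

**Lemma 6.2.**

(a) *Let $g$ map the vertices to $[0,1]$, and let $\bar g$ be the sum of $r_vg(v)$ over all $v$ except the pivot. Then*

$$E\prod_j(1-g(v_j))\le\exp\big(-(1-\eta)a\bar g/m\big).$$

(b) *For constants $\gamma_j$ with $|\gamma_j|\le\gamma\le1/(4D)$,*

$$\log E\exp\sum_j\gamma_jy_j\le16a\Big(\gamma^2V+\frac{\gamma\mu(\mu+V)}m\Big).$$

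**Proof.** (a) Write $g_j=g(v_j)$. Its conditional mean is at least $(\bar g-D\sum_{l<j}g_l)/m$. So each factor

$$\big(1-(1-\eta)g_j\big)\exp\Big(\frac{1-\eta}m\Big(\bar g-D\sum_{l<j}g_l\Big)\Big)$$

has conditional mean at most 1. The product of these factors is at least $e^{(1-\eta)a\bar g/m}\prod_j(1-(1-\eta)g_j)e^{-\eta g_j}$. Now use $(1-(1-\eta)g_j)e^{-\eta g_j}\ge1-g_j$.

(b) Since $\sum_vr_v(r_v-\mu)=0$, the conditional mean of $y_j$ is

$$\frac{a(\mu-a)-\sum_{l<j}y_l^2-\mu T_{j-1}}{S_j}=-\frac{\mu T_{j-1}}{s_j}+e_j .$$

Here $|e_j|\le2(\mu^2+Q)/m$, because $1/S_j-1/s_j=T_{j-1}/(S_js_j)$ and $T_{j-1}^2\le aQ$.

Let $\xi_j$ be $y_j$ minus its conditional mean, so $|\xi_j|\le D$. Define $\tilde\gamma_j$ backward from $j=a$ by $\gamma_j=\tilde\gamma_j+\mu\sum_{l>j}\tilde\gamma_l/s_l$. Induction gives $|\tilde\gamma_j|\le2\gamma$, and

$$\sum_j\gamma_jy_j=\sum_j\tilde\gamma_j(\xi_j+e_j)\le\sum_j\tilde\gamma_j\xi_j+\frac{4\gamma a(\mu^2+Q)}m .$$

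Applying $e^x\le1+x+x^2$ for $|x|\le1$ at each draw, we get

$$Ee^{2\sum\tilde\gamma_j\xi_j}\le e^{32a\gamma^2V},\qquad Ee^{8\gamma aQ/m}\le e^{32\gamma a^2V/m}.$$

The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 6.3.** *We have*

$$\log E\Big(\frac{w\,h(r')}{h(r)}\Big)^q\le\frac{Ca\mu^2(\mu+V)}{m^2}.$$

**Proof.** Let $\zeta=a(a-1)/m'\le a^2/m$. By (6.1), the concavity of the logarithm and the convexity of $\varphi$,

$$\log\frac{w\,h(r')}{h(r)}\le\Xi+\sum_j\gamma_jy_j,$$

where

$$\Xi=\sum_j\log\frac{s_j}{m-2j+1}+\varphi(\mu,m)-\varphi(\mu-\zeta,m'),\qquad \gamma_j=\frac{2\,\partial_\mu\varphi(\mu-\zeta,m')}{m'}-\sum_{l>j}\frac1{s_l}.$$

We have $|q\gamma_j|\le C\mu/m\le1/(4D)$. By Lemma 6.2(b), it suffices to show that $\Xi\le Ca\mu^3/m^2$.

Put $f_j=m-2j+1-s_j=(a-j)+(j-1)(\mu-1)\ge0$. The $j$th logarithm in $\Xi$ is at most $\log(1-f_j/m)$. Therefore $\Xi\le\sum_{i\ge1}\Xi_i$, with

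$$\Xi_i=-\frac{\sum_jf_j^i}{i\,m^i}+\frac{\mu^{2i}m^{1-i}-(\mu-\zeta)^{2i}(m')^{1-i}}{2i(i+1)}.$$

Since $\sum_jf_j=\mu a(a-1)/2$, we have

$$\Xi_1\le\tfrac12\mu a(a-1)\Big(\frac1{m'}-\frac1m\Big)\le\frac{2a\mu^3}{m^2}.$$

For $i\ge2$, let $x=a/\mu\le1$. Then

$$\sum_jf_j^i\ge\frac{(\mu-1)^i(a-1)^{i+1}}{i+1}\ge\frac{a\mu^{2i}}{i+1}\Big(x^i-\frac{2i+1}\mu\Big),$$

and Bernoulli's inequality gives

$$(\mu-\zeta)^{2i}(m')^{1-i}\ge\mu^{2i}m^{1-i}\Big(1-\frac{2ixa}m\Big)\Big(1+\frac{2(i-1)a}m\Big).$$

Consequently

$$\Xi_i\le a\Big(\frac{\mu^2}m\Big)^i\left[\frac{ix-(i-1)-x^i}{i(i+1)}+\frac{2a}m+\frac1\mu\right].$$

The first fraction is nonpositive for every $x\in[0,1]$, so we need no information about the pivot's degree. The bracket is at most $2/\mu$, and summing over $i\ge2$ completes the proof. □

**Lemma 6.4.** *For $0\le\lambda\le1$, we have $\log Ee^{\lambda(V'-V)}\le\lambda a(4\mu-V/2)/m$.*

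**Proof.** Let $P=a(\mu-a)^2$ be the pivot's contribution to $mV$. Expanding,

$$m'V'\le\sum_vr_v'(r_v'-\mu)^2=mV-P-3Q-(2\mu-3)T_a+a(\mu-1).$$

With $b=\lambda/m'$, it follows that

$$\lambda(V'-V)\le b\big(2aV+a\mu-P-3Q-(2\mu-3)T_a\big).$$

Lemma 6.2(a), with $g(v)=1-e^{-6b(r_v-\mu)^2}$, gives

$$\tfrac12\log Ee^{-6bQ}\le-3(1-C\varepsilon)ba\,\frac{mV-P}m\le-3(1-C\varepsilon)baV+bP .$$

Lemma 6.2(b), with $\gamma=4b\mu$, gives $\frac12\log Ee^{-2b(2\mu-3)T_a}\le C\varepsilon ba(\mu+V)$. By Cauchy–Schwarz, the required logarithm is at most $ba(2\mu-V/2)$. Now use $\lambda/m\le b\le2\lambda/m$. □

## 7. Many Rounds

Assume that $d$ is light. Let $r^{(t)}$ be the state after $t$ rounds, with parameters $m_t,\mu_t$, and so on, and let $w_t$ be the factor of the round that starts there. Put

$$A(\ell)=\max\big(100\Delta\sqrt{\ell/M},\ \ell^{1/8}\big).$$

Call a state *good* if it is light and $\mu\le A(m)$. For $K\ge2$, let $\tau_K$ be the first $t$ at which $m_t\le K$ or $r^{(t)}$ is not good. Since $m'\ge m/2$, $D'\le D$ and $\mu'\le2\mu$ in a round from a light state,

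$$\mu_t^2\le m_t\quad\text{and}\quad\mu_t\le3A(m_t)\qquad\text{for all }t\le\tau_K.\tag{7.1}$$

For such $t$, define

$$Z_t=w_0\cdots w_{t-1}\,h(r^{(t)})/h(d).$$

We repeatedly use the bound $\sum_{t<\tau_K}a_tF(m_t)\le\frac12\int_{K/2}^MF$, valid for positive decreasing $F$ and $K\le M$.

**Proposition 7.1.** *For every stopping time $\tau\le\tau_K$, we have $\log EZ_\tau^q\le C(\kappa+K^{-1/8})$.*

**Proof.** We may assume $K\le M$. Let $C_1$ be the constant of Lemma 6.3 for the exponent $2q$, and put $\lambda=10^4C_1\Delta^2/M\le1/2$. Apply Cauchy–Schwarz and Lemmas 6.3 and 6.4. In a round from a good state, the conditional mean of $Z^qe^{\lambda V}$ grows by a factor whose logarithm is at most

$$\frac{C_1a\mu^2(\mu+V)}{2m^2}+\frac{\lambda a}m\Big(4\mu-\frac V2\Big).$$

If $\mu\le100\Delta\sqrt{m/M}$, the terms in $V$ have nonpositive sum, and the expression is at most $C\lambda a\Delta/\sqrt{mM}$. Otherwise $\mu\le m^{1/8}$ and $V\le\mu D\le m^{5/8}$, and it is at most $Cam^{-9/8}+4\lambda am^{-7/8}$. Summing these bounds and applying optional stopping,

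$$\log EZ_\tau^q\le\lambda V(d)+C\big(\lambda\Delta+\lambda M^{1/8}+K^{-1/8}\big).$$

Finally, $\Delta^2M^{-7/8}\le\kappa+M^{-5/8}$, as one sees by comparing $\Delta$ with $M^{1/8}$. □

We next show that the state is unlikely to stop being good. Give each vertex $v$ a set of $d_v$ stubs. When a vertex is drawn, delete one of its remaining stubs uniformly at random. The pivot loses all of its stubs. We will use the elementary bound

$$\tfrac12\log(m/m')\le\frac am\Big(1+\frac{2a}m\Big).\tag{7.2}$$

**Lemma 7.2.** *Suppose $\kappa\le1$. Condition on the history up to a time $t_0\le\tau_K$, and fix a set $R$ of $s$ remaining stubs. The probability that $R$ is intact at some time $t\in[t_0,\tau_K]$ with $m_t\le\ell$ is at most $(2\sqrt{\ell/m_{t_0}})^s$.*

**Proof.** Apply Lemma 6.2(a), with $g(v)$ the fraction of the remaining stubs of $v$ that lie in $R$. It shows that $R$ survives a round with probability at most $e^{-(1-\eta)as/m}$. (If $R$ meets the pivot, the probability is zero.) Thus the indicator that $R$ is intact, multiplied by $\exp(s\sum(1-\eta)a/m)$, is a supermartingale up to time $\tau_K$.

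Since $\Delta\le M^{1/3}$, we have $A(m)\le100m^{1/3}$. So $\eta\le100\sqrt\varepsilon\,m^{-1/6}$ in good states. By (7.2), the sum $\sum(1-\eta)a/m$ falls short of $\frac12\log(m_{t_0}/m_t)$ by at most $\sum3\eta a/m$. This is at most $\log2$ for small $\varepsilon$. □

**Lemma 7.3.** *If $\ell\ge\Delta^3/M$ and $\ell$ exceeds an absolute constant, then*

$$\Gamma(\ell):=M\sum_{j\ge A(\ell)/2}\frac{(2e\Delta\sqrt{\ell/M})^j}{j!}\le\ell^{-2}.$$

**Proof.** Since $j!\ge(j/e)^j$, the $j$th term of the sum is at most $(2e^2/50)^j\le2^{-j}$. If $\ell\ge M^{1/10}$, this gives $\Gamma(\ell)\le2\ell^{10}2^{-\ell^{1/8}/2}$. Otherwise $\Delta\le M^{11/30}$ and $\Delta\sqrt{\ell/M}\le M^{-1/12}$. Then $\Gamma(\ell)\le\sum_{j\ge\ell^{1/8}/2}(2e)^j/j!$ as soon as $\ell^{1/8}\ge24$. □

**Proposition 7.4.** *There are $K_0$ and $\kappa_0>0$, depending only on $q$, such that for $\kappa\le\kappa_0$ and $\ell>K\ge K_0$,*

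$$P(m_{\tau_K}=\ell)\le\exp\big(1-(5q+1)A(\ell)^2\big).$$

**Proof.** Write $A=A(\ell)$ and $x=(5q+1)A^2$. Suppose $m_{\tau_K}=\ell$, so that the state $r$ at that time is not good. Let $H$ be the sum of those $r_v$ that are at least $A/2$. We claim that $H\ge x$.

If $r$ is not light, then $\ell<\Delta^2/\varepsilon$, and so $A^2\le10^4\kappa\sqrt{\ell/\varepsilon}+\ell^{1/4}$. For suitable $\kappa_0$ and $K_0$ we get $D>\sqrt{\varepsilon\ell}\ge x$, and hence $H\ge x$.

If $r$ is light, then $\mu>A$, and $\ell A<\sum r_v^2\le\ell A/2+\sqrt\ell\,H$. So $H\ge A\sqrt\ell/2\ge x$, because $A\le100\ell^{1/3}$.

Thus some intact set of at least $x$ stubs meets every vertex in either no stubs or at least $A/2$ stubs. With $u=2\sqrt{\ell/M}$, Lemma 7.2 bounds the probability of this by

$$e^{-x}\prod_v\Big(1+\sum_{j\ge A/2}\binom{d_v}j(eu)^j\Big)\le e^{-x+\Gamma(\ell)}.$$

Lemma 7.3 completes the proof. □

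## 8. Proof that the Weights Converge

**Proof of Theorem 4.2.** We first bound the moments. We then describe the state near the end of the run and show that the weight collected before then is asymptotically deterministic.

*Step 1: moments.* Let $\tau=\tau_{K_0}$. By (7.1), we have $\varphi(\mu_\tau,m_\tau)\le\min(m_\tau,5A(m_\tau)^2)$. Proposition 7.4 gives

$$Eh(r^{(\tau)})^{-q}\le e^{qK_0}+\sum_\ell e^{1-\ell^{1/4}}\le C.$$

Every $w$ is at most 1, so

$$L\le\frac{Z_\tau}{h(r^{(\tau)})}\cdot\frac{h(d)}{p(d)}.\tag{8.1}$$

By Lemma 2.1, Proposition 7.1 and Cauchy–Schwarz, $EL^{q/2}$ is bounded. Since $q$ is arbitrary, convergence of moments will follow from convergence in distribution.

From now on take $q=2$, $K=M^{1/20}$ and $\tau=\tau_K$. By Proposition 7.4, we have $K/2<m_\tau\le K$ with probability tending to 1.

*Step 2: only ones and twos remain.* Let $t_0$ be the first time that $m_t\le M^{1/4}$. By Lemma 7.2, the probability that $t_0\le\tau$ and some vertex still has 30 stubs at time $t_0$ is at most

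$$M(2\Delta M^{-3/8})^{30}=O(M^{-1/4}).$$

If no vertex does, there are $O(M^{1/4})$ triples of stubs sharing a vertex. Each is intact at a time $t\le\tau$ with $m_t\le K$ with probability $O((K/M^{1/4})^{3/2})$. The total is $O(M^{-1/20})$. So $D_\tau\le2$ with probability tending to 1.

*Step 3: the branching factor.* Put $\nu_t=\mu_t-1$. By (6.1), every increment of $\nu_t$ before $\tau$ has size at most $6\eta=O(K^{-1/6})$.

When $\nu_t<1$, the minimum-degree rule forces $a=1$, and the increment is $-2y_1/(m-2)$. In this case $Ey_1=(\mu-1)/(m-1)$ and $Ey_1^2\le2\mu D\le4\sqrt m$. The increment thus has conditional mean $O(m^{-2})$ and conditional second moment $O(m^{-3/2})$.

Let $I_t$ be the sum of the increments of this kind before time $t$. Doob's inequality shows that $\max_{t\le\tau}|I_t|\to0$ in probability. Let $\omega$ be twice this maximum plus the size of the largest increment, so $\omega\to0$ in probability.

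If $\nu_t<1$ for all $t<\tau$, then $|\nu_\tau-\nu_0|\le\omega$. Otherwise, considering the first and last times $t<\tau$ with $\nu_t\ge1$ shows that both $\nu_0$ and $\nu_\tau$ are at least $1-\omega$. In either case $|\min(\nu_\tau,1)-\min(\nu_0,1)|\le\omega$. Since $D_\tau\le2$ implies $\nu_\tau\le1$, we conclude that $\nu_\tau\to\theta$ in probability.

*Step 4: the weight.* Write $L=L^-L^+$, where $L^+$ is the normalized weight of the run starting from $r^{(\tau)}$, and

$$L^-=Z_\tau\,\frac{p(r^{(\tau)})}{h(r^{(\tau)})}\,\frac{h(d)}{p(d)}.$$

By Steps 2 and 3 and Proposition 5.2, $L^+$ converges in distribution to $L_\theta$.

The variable $L^-$ is the conditional expectation of $L$ at time $\tau$, so it is uniformly integrable with mean 1. Proposition 7.1 gives $EZ_\tau^2\le1+o(1)$, and Lemma 2.1 then gives $L^--Z_\tau\to0$ in probability. Every subsequential limit of $L^-$ therefore has mean 1 and second moment at most 1. Hence $L^-\to1$ in probability, and $L$ converges in distribution to $L_\theta$.

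*Step 5: the output graph.* The graph $G$ determines all the pivots and states. When $D_\tau\le2$ it also determines $L^+$, which is then bounded, by Section 5. So $L$ is within $o(1)$ in mean of a function of $G$, and $E|E(L\mid G)-L|\to0$.

The total variation distance equals $\frac12E|E(L\mid G)-1|$, and so it tends to $\frac12E|L_\theta-1|$. We have $L_0=1$. For $0<\theta<1$, the variable $L_\theta$ is nonconstant because $U_0\ne U_1$, and for $\theta=1$ it is nonconstant by Lemma 5.1. □

## 9. Sample Size for Regular Graphs

In this section $d$ is $k$-regular, with $k\ge1$, $nk$ even and $n\to\infty$. Let $\bar L_N$ be the average of $L$ over $N$ independent runs. It is the ratio of the Blitzstein–Diaconis estimate of $|\mathcal G_d|$ to the true value.

**Theorem 9.1.** *There are absolute constants $c,C>0$ with the following properties.*

(a) *If $k=o(n/\log n)$ and $Ne^{-Ck^2/n}\to\infty$, then $\bar L_N\to1$ in probability.*

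(b) *If $k=o(n)$, $k^2/n\to\infty$ and $N\le e^{ck^2/n}$, then $\bar L_N\to0$ in probability.*

As in [Chatterjee and Diaconis 18], the idea is to study the weights on events that are typical under $\pi$. We take $q=2$ throughout.

### 9.1. The Upper Bound

The next estimate is a standard use of switchings, in the manner of [McKay 81].

**Lemma 9.2.** *In a uniform realization of a light state $r$, distinct vertices $u,v$ are adjacent with probability at least $(1-14D^2/m)r_ur_v/m$.*

**Proof.** First let $F$ be a set of at most three edges, and let $xy\in F$. In a realization containing $F$, choose an oriented edge $x'y'$ outside $F$, with $x'$ neither equal nor adjacent to $x$, and $y'$ neither equal nor adjacent to $y$. Replace $xy,x'y'$ by $xx',yy'$. There are at least $m-6-2D(D+1)\ge m/2$ choices. Each result contains $F\setminus\{xy\}$ and arises in at most $r_xr_y$ ways. By induction, $F$ is present with probability at most $\prod_{xy\in F}2r_xr_y/m$.

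So the probability $P_{uv}$ of the edge $uv$ is at most $2D^2/m$. Also, the expected number of paths of length two or three from $u$ to $v$ is at most $12r_ur_vD^2/m$.

In a realization without $uv$, replace edges $ux,vy$ by $uv,xy$. Of the $r_ur_v$ choices, only those that belong to such a path are invalid. Each result arises in at most $m$ ways. Hence $mP_{uv}\ge r_ur_v(1-P_{uv}-12D^2/m)$. □

**Proof of Theorem 9.1(a).** Let $K=\kappa+K_1$, with $K_1$ a large constant. Let $\tau$ be the first time that $m_t\le K$ or $D_t>A(m_t)$. Before $\tau$,

$$D^2/m\le10^4k/n+m^{-3/4}\le\varepsilon,$$

so $\tau\le\tau_K$.

Under $\pi$, given the first $t$ rounds, the rest of the graph is a uniform realization of $r^{(t)}$. By Lemma 9.2, a round before $\tau$ multiplies the conditional mean of $\binom{r_v}s$ by at most $\exp(-(1-14D^2/m)as/m)$. For large $K_1$ and $n$,

$$\sum_{t<\tau}\frac{16D_t^2}{m_t}\cdot\frac{a_t}{m_t}=O\Big(\frac{k\log n}n+K_1^{-3/4}\Big)\le\log2 .$$

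So the supermartingale argument of Lemma 7.2 applies again. For $\ell>K$ and $s=\lceil A(\ell)\rceil$, it gives

$$\pi(m_\tau=\ell)\le n\binom ks\big(2\sqrt{\ell/M}\big)^s\le\Gamma(\ell)\le\ell^{-2}.$$

The event $\mathcal A=\{m_\tau\le K\}$ therefore has $\pi(\mathcal A^c)\le2/K_1$.

On $\mathcal A$ we have $h(r^{(\tau)})\ge e^{-K}$. Now (8.1), Lemma 2.1 and Proposition 7.1 give $E(L^2;\mathcal A)\le e^{C(\kappa+K_1)}$. Splitting each weight according to $\mathcal A$,

$$E|\bar L_N-1|\le\big(e^{C(\kappa+K_1)}/N\big)^{1/2}+4/K_1 .$$

Let $n\to\infty$ and then $K_1\to\infty$. □

### 9.2. The Lower Bound

Assume now that $\sqrt n\ll k\ll n$. Under $\pi$, the neighbors of a pivot come in uniform order. Under $\sigma$, those of higher residual degree tend to come first. To exploit this, we must show that residual degrees do differ.

Write $\deg_B(v)$ for the number of neighbors of $v$ in $B$. Call a $k$-regular graph *spread* if it has the following two properties.

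1. Its nontrivial adjacency eigenvalues have absolute value at most $C_0\sqrt k$.
2. For every vertex set $B$ with $n/10\le|B|\le n/5$ and every interval of length $2\delta\sqrt k$, fewer than $n/4$ vertices $v\notin B$ have $\deg_B(v)$ in the interval.

**Lemma 9.3.** *For suitable absolute constants $C_0,\delta>0$, a uniform $k$-regular graph is spread with probability tending to 1.*

**Proof.** Property 1 holds with probability at least $1-1/n$ for large $n$ and $\sqrt n\le k\le n/2$, by [Tikhomirov and Youssef 19, Theorem A]. It implies that for every $B$,

$$\sum_v\big(\deg_B(v)-k|B|/n\big)^2\le C_0^2kn.\tag{9.1}$$

Fix $B$ as in property 2, a disjoint set $X$ of $2\lfloor n/8\rfloor$ vertices, and a partition of $X$ into pairs. Let $B^*$ be the set of all other vertices, so $|B^*|\ge n/2$. For a pair $\{u,v\}$, let $\Omega$ be the set of vertices outside $X$ adjacent to exactly one of $u,v$. Call the pair *free* if $\Omega$ has at least $k/25$ elements in each of $B$ and $B^*$, and each of $u,v$ has at least $k/25$ neighbors in $\Omega$.

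Condition on the edges inside $X$, on the edges inside its complement, and on the number of neighbors that each vertex outside $X$ has in each pair. This determines which pairs are free. Independently for each pair, $\Omega$ is now split uniformly between $u$ and $v$ into parts of prescribed sizes. (This resampling is the trade move of [Verhelst 08] and [Strona et al. 14].)

For a free pair, $\deg_B(u)-\deg_B(v)$ is, up to a shift, twice a hypergeometric variable whose four margins are all of order $k$. Its point probabilities are $O(k^{-1/2})$. For small $\delta$, it therefore has absolute value at most $2\delta\sqrt k$ with probability at most $4^{-9}$. So the probability that at least $n/9$ pairs are free, and that all free pairs satisfy this bound, is at most $4^{-n}$.

Suppose that property 1 holds and property 2 fails for $B$. Choose $X$ among the offending vertices. Split it into its lower and upper halves by label, and consider the $\lfloor n/8\rfloor$ cyclic-shift matchings between the halves. Each vertex shares $k/100$ or more neighbors with at most $100k$ vertices, so one of these matchings contains at most $100k=o(n)$ such pairs. By (9.1), all but $O(n/k)$ vertices have at least $k/20$ neighbors in each of $B$ and $B^*$. This matching therefore has at least $n/9$ free pairs, and all of them satisfy the bound above.

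There are at most $n3^n$ choices of $B$, $X$ and the shift, and $n3^n4^{-n}\to0$. □

**Proof of Theorem 9.1(b).** Consider the rounds $t$ with $n/10\le t<n/5$. They have $m_t\ge3nk/5$, so their states are light. If $B_t$ is the set of the first $t$ pivots, then $r^{(t)}_v=k-\deg_{B_t}(v)$ for $v\notin B_t$.

The sum of $k-a_t$ over all $t<n/5$ is the number of edges among the corresponding pivots. In a spread graph, property 1 bounds this by $(1+o(1))nk/50$. Hence at least $n/20$ of our rounds have $a_t\ge k/2$.

Let $b=\lfloor k/4\rfloor$. In each of our rounds with $a_t\ge k/2$, form the *couples* $(v_j,v_{j+b})$ for $j\le b$. A couple is *wide* if its residual degrees at the start of the round differ by at least $\delta\sqrt k$.

Suppose that $B_t$ satisfies property 2, which is known at the start of the round. When $v_{j+b}$ is drawn, the candidates that would not make the couple wide have total degree less than $nk/4$, while $S_{j+b}\ge nk/2$. So the couple is wide with conditional probability at least $1/2$. A spread graph has at least $nb/20$ such trials. With $N_0=\lfloor nk/400\rfloor$, Hoeffding's inequality gives

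$$\sigma(\text{spread, with fewer than }N_0\text{ wide couples})\le e^{-c_1nk}\tag{9.2}$$

for an absolute constant $c_1>0$.

Now condition on the graph and on the whole list, except for the order within each wide couple. Under $\pi$, these orders are independent fair coins. Under $\sigma$, the probability of a list is proportional to the reciprocal of the product of all the $S_l$.

Swapping a wide couple so that its higher degree comes first lowers each of $S_{j+1},\ldots,S_{j+b}$ by at least $\delta\sqrt k$, and changes no other $S_l$. It multiplies the probability by at least

$$\Big(1+\frac{\delta\sqrt k}{nk}\Big)^b\ge1+\frac{\delta\sqrt k}{5n}.$$

So, whatever the other orders are, the higher degree comes first with probability at least $\frac12+\beta$, where $\beta=\delta\sqrt k/(30n)$.

Let $\mathcal E$ be the event that the graph is spread and that either there are fewer than $N_0$ wide couples, or at most $(1+\beta)N_0/2$ of the first $N_0$ have the higher degree first. The quantity $\beta^2N_0$ is of order $k^2/n$. By (9.2), Lemma 9.3 and Hoeffding's inequality, there is an absolute $c>0$ with

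$$\sigma(\mathcal E)\le e^{-c_1nk}+e^{-\beta^2N_0/2}\le e^{-2ck^2/n},\qquad \pi(\mathcal E^c)\le o(1)+e^{-\beta^2N_0/2}\to0 .$$

If $N\le e^{ck^2/n}$, then with probability tending to 1 no run falls in $\mathcal E$. The contribution to $\bar L_N$ of the runs outside $\mathcal E$ has mean $\pi(\mathcal E^c)$, which tends to 0. □
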